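# Optimal prior normalization for likelihood-informed subspace approximation of Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior normalization rewrites a Bayesian inverse problem in coordinates where the prior is Gaussian, so that a likelihood-informed subspace (LIS) can be detected with a certified error. The normalizing map is far from unique, and we ask which choice best preserves low-dimensional structure. We answer this question for product priors, such as the Laplace prior, and likelihoods that depend on $m$ random linear measurements of a $d$-dimensional parameter. For any normalization chosen independently of the measurement matrix, every LIS whose dimension $r$ and gradient matrix $H$ satisfy $r\log(2+\operatorname{trace}H)=o(d)$ has an asymptotic Hellinger error at least an explicit constant. This constant is positive unless the prior is Gaussian or the likelihood is constant. The diagonal normalization attains it with $r=m$ and is therefore optimal. We also show that the restriction on $r$ and $H$ is sharp, and we bound the acceptance rate of pseudo-marginal MCMC from above.

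## 1. Introduction

Consider the recovery of a parameter $x\in\mathbb R^d$, $d\gg1$, from noisy data $y$. A prior density $\pi^0$ and a likelihood $f$ define the posterior
$$
\pi^y(x)=\frac1{\mathcal Z}f(x;y)\pi^0(x),\qquad \mathcal Z=\int f(x;y)\pi^0(x)\,dx .
$$
LIS methods approximate $f$ by a function of a few linear features. For Gaussian priors, the error is controlled by the spectrum of a matrix $H$ built from gradients of the log-likelihood [3, 14, 17].

Cui, Tong and Zahm [4] extend this approach to heavy-tailed priors. They write $x=T(z)$, where $T$ pushes the standard Gaussian density $\phi^0$ forward to $\pi^0$, and search for the LIS of
$$
\phi^y(z)=\frac1{\mathcal Z}g(z;y)\phi^0(z),\qquad g(z;y)=f(T(z);y).
$$
For product priors they use a diagonal $T$, and for general priors they discuss Rosenblatt maps, optimal transport and normalizing flows. Other constructions use several Gaussian variables per coordinate [2, 9]. All exact normalizations describe the same posterior, but they lead to different subspaces and different errors. The bounds in [3, 4, 17] are upper bounds for a fixed choice of coordinates. Nonlinear features adapted to a given problem are studied in [1, 14]. We are not aware of a result that identifies the smallest error attainable over all normalizations of a prior.

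In this work, we determine that error when the likelihood depends on $x$ through $Ax$, where $A$ is an $m\times d$ Gaussian matrix. The Bayesian LASSO with a random design is an example. In the original coordinates, the row space of $A$ is an exact LIS. A nonlinear $T$ bends this subspace, and one may hope that a better $T$, or a larger subspace, repairs the damage. We show that neither does. Unless $r\log(2+\operatorname{trace}H)$ is at least of order $d$, the smallest squared Hellinger error is asymptotically
$$
\mathcal E_*=1-\Lambda,\qquad \Lambda=\Big(\sum_{k\ge0}\rho^{2k}\|\psi_k\|_2^2\Big)^{1/2}. \tag{1}
$$
Here $\psi_k$ are the Hermite components of the normalized square root of the likelihood, and $2-2\rho$ is the squared Wasserstein distance from the prior marginal to the standard Gaussian.

That the diagonal map attains (1) follows from the central limit theorem. Our main contribution is the matching lower bound, in which $T$ is an arbitrary measurable map and the subspace depends arbitrarily on $A$ and $y$. The proof shows that, after a suitable conditioning, a subspace can capture the $k$-th Hermite component only through its part of degree at most $k$ in $z$. The relative weight of that part is asymptotically at most $\rho^{2k}$.

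Section 2 sets up the problem and treats the diagonal map. Section 3 proves the key estimate for noisy linear observations of $z$. Section 4 deduces the optimality theorem, its sharpness, and its consequences for MCMC. The appendix contains an overlap estimate used in Section 3.

## 2. Prior normalization

### 2.1. Product form priors

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $\Phi^0$ be the CDF of $\gamma_1$. We take $\pi^0=\mu^{\otimes d}$, where $\mu$ has a continuous positive density, mean zero, variance one, and a finite moment of some order larger than two. Let $T_1$ be the increasing map that pushes $\gamma_1$ to $\mu$. With $N\sim\gamma_1$, we assume $\mathbb E\,T_1'(N)^2<\infty$ and set
$$
\rho=\mathbb E[N\,T_1(N)]=1-\tfrac12W_2(\mu,\gamma_1)^2\in(0,1].
$$
Thus $\rho=1$ only if $\mu$ is Gaussian.

**Example 2.1 (Heavy-tailed priors).** By the asymptotics in [4, Section 2.1], these assumptions hold, after rescaling, for the Laplace distribution and all exponential power distributions. They also hold for Pareto and Student's $t$ distributions with index larger than two.

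A *normalization* is any measurable map $T:\mathbb R^n\to\mathbb R^d$ such that $X=T(Z)\sim\pi^0$ when $Z\sim\gamma_n$. The dimension $n$ is arbitrary, and $T$ need not be injective.

### 2.2. The LIS error

Fix $m\geq 1$ and let $A\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/d)$ entries. The likelihood is
$$
f(x;y)=\psi(Ax)^2,
$$
where $\psi:\mathbb R^m\to[0,\infty)$ is bounded and $L$-Lipschitz. The data $y$ are fixed and absorbed into $\psi$. We scale $\psi$ to have unit norm in $L^2(\gamma_m)$, and we let $\psi_k$ be its projection onto the Hermite polynomials of total degree $k$. This defines $\Lambda$ and $\mathcal E_*$ in (1). The map $T$ may depend on $\mu$, $\psi$ and $d$, but not on $A$.

For fixed $A$, put $F=\sqrt{g/\mathcal Z}$. The matrix used in [4] and its trace residual are
$$
H=\int\nabla\log g\,\nabla\log g^{\top}\,d\phi^y=4\,\mathbb E[\nabla F\nabla F^\top],\qquad
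\mathcal R(U_r,H)=\operatorname{trace}H-\operatorname{trace}(U_r^\top HU_r),
$$
where $U_r\in\mathbb R^{n\times r}$ has orthonormal columns. We set $\operatorname{trace}H=\infty$ if $F$ is not in the Sobolev space $H^1(\gamma_n)$.

Write $Z_r=U_r^\top Z$ and $\mathrm D_{\rm Hell}(p,q)^2=1-\int\sqrt{pq}$. The error of the best approximation associated with $U_r$ is
$$
\mathcal E(T,U_r)=\min_h\ \mathrm D_{\rm Hell}\big(\phi^y,\,h(U_r^\top\cdot)\,\phi^0\big)^2=1-\big\|\mathbb E[F\mid Z_r]\big\|_2 . \tag{2}
$$
The minimum is over probability densities $h$ with respect to $\gamma_r$. The second equality follows from the Cauchy–Schwarz inequality; see [3, 14].

### 2.3. The diagonal transformation

We write $o_P(1)$ for a term that tends to zero in probability as $d\to\infty$.

**Proposition 2.2.** Let $T(z)=(T_1(z_1),\dots,T_1(z_d))$, and let $U_m$ span the row space of $A$. Then $\mathcal Z=1+o_P(1)$, the trace of $H$ is bounded in probability, and
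$$
\mathcal E(T,U_m)\le\mathcal E_*+o_P(1).
$$

*Proof.* In probability, $AA^\top\to I$ and the largest column norm of $A$ tends to zero. By Lindeberg's theorem, the conditional law of $(AX,AZ)$ given $A$ converges, in probability, to that of a jointly Gaussian pair $(N,N')$ with marginals $\gamma_m$ and cross-covariance $\rho I$. Hence $\mathcal Z\to1$.

The function $h(u)=\mathbb E[\psi(N)\mid N'=u]$ is bounded and continuous, and $\mathbb E[\psi(N)h(N')]=\mathbb E\,h(N')^2=\Lambda^2$. Testing $F$ against $h(AZ)$ gives $\|\mathbb E[F\mid AZ]\|_2\ge\Lambda-o_P(1)$.

Finally, for any $C^1$ normalization, the chain rule and averaging over $A$ give
$$
\mathbb E[\mathcal Z\operatorname{trace}H]\le4L^2\,\mathbb E\|A\nabla T\|_F^2=\frac{4L^2m}{d}\,\mathbb E\|\nabla T\|_F^2 . \tag{3}
$$
For the diagonal map, the right-hand side does not depend on $d$. ∎

**Example 2.3 (Gaussian noise).** Suppose $y=Ax+e$ with $e\sim\mathcal N(0,\sigma^2I)$. Since $\Lambda^2=\mathbb E[\psi(N)\psi(N')]$ for a standard Gaussian pair with cross-covariance $\rho^2I$, a Gaussian integral gives
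$$
\Lambda=\Big(1+\frac{1-\rho^4}{4\sigma^2(1+\sigma^2)}\Big)^{-m/4}
\exp\Big(-\frac{(1-\rho^2)|y|^2}{4(1+\sigma^2)(1+\rho^2+2\sigma^2)}\Big).
$$
For every non-Gaussian $\mu$, the error $\mathcal E_*$ approaches its largest possible value, one, as $\sigma\to0$ or $m\to\infty$.

## 3. Noisy observations of the reference coordinates

### 3.1. Gaussian channels

An exact observation of one Gaussian coordinate carries unlimited information, which an irregular $T$ can exploit. We therefore first consider noisy observations. For a matrix $S\succeq0$, let
$$
\xi_S=SZ+S^{1/2}W,
$$
where $W\sim\gamma_n$ is independent noise, drawn afresh for each observation. Given $\xi_S$, the vector $Z$ is Gaussian with covariance $(I+S)^{-1}$, and the mutual information is $I(Z;\xi_S)=\frac12\log\det(I+S)$.

The Wiener chaos expansion identifies $G\in L^2(\gamma_n)$ with symmetric tensors $G_j\in(\mathbb R^n)^{\otimes j}$, normalized so that $\|G\|_2^2=\sum_j\|G_j\|^2$. Two copies of $Z$ that are conditionally independent given $\xi_S$ have cross-covariance $K=I-(I+S)^{-1}$. Mehler's formula [10, Chapter 4] therefore gives
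$$
\big\|\mathbb E[G\mid\xi_S]\big\|_2^2=\sum_{j\ge0}\langle G_j,K^{\otimes j}G_j\rangle . \tag{4}
$$

Now let $S=S_A$ depend on $A$. The next lemma provides one fixed observation after which $\xi_{S_A}$ reveals, on average, little about any fixed direction. The argument is modeled on the variational construction of Forster's isotropic position [8].

**Lemma 3.1.** Let $S_A\succeq0$ be random with $\log\det(I+S_A)\le\ell$, and let $0<\tau<1$. There is a deterministic $S_0\succeq0$ with $\log\det(I+S_0)\le\ell/\tau$ such that, for $\Sigma=(I+S_0)^{-1}$,
$$
K_A:=I-(I+\Sigma^{1/2}S_A\Sigma^{1/2})^{-1}\quad\text{satisfies}\quad\mathbb EK_A\preceq\tau I .
$$

*Proof.* On $S\succeq0$, consider
$$
\mathbb E\log\det(I+S+S_A)-(1-\tau)\log\det(I+S).
$$
This continuous function is at least $\tau\log\det(I+S)$, and its value at zero is at most $\ell$. It therefore has a minimizer $S_0$, and $\log\det(I+S_0)\le\ell/\tau$. Differentiating at $S_0$ in positive semidefinite directions gives $\mathbb E(I+S_0+S_A)^{-1}\succeq(1-\tau)\Sigma$. Conjugating by $\Sigma^{-1/2}$ proves the claim. ∎

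### 3.2. Compression of Gaussian tensors

A random projection with small mean can capture a Gaussian vector completely, by projecting onto its span. We show that it cannot capture a Gaussian matrix from both sides. The algebraic prototype is Flanders' observation that a linear space of low-rank matrices has a common zero block [7].

**Lemma 3.2.** Let $G$ be a symmetric matrix with centered, jointly Gaussian entries. Let $K$ be a random matrix, possibly dependent on $G$, with $0\preceq K\preceq I$ and $\mathbb EK\preceq\tau I$, where $\tau\le1$. Then
$$
\mathbb E\operatorname{trace}(KGKG)\le16\sqrt\tau\ \mathbb E\|G\|_F^2 .
$$

*Proof.* Choose an orthonormal basis in which $R=\mathbb EG^2$ is diagonal, with entries $r_1\ge\dots\ge r_n$. Write $G=\Delta+\Delta'^{\top}$, where $\Delta$ is the upper triangular part of $G$ and $\Delta'$ is its strictly upper triangular part. Then
$$
\operatorname{trace}(KGKG)^{1/2}=\|K^{1/2}GK^{1/2}\|_F\le\|K^{1/2}\Delta\|_F+\|K^{1/2}\Delta'\|_F .
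$$
It suffices to prove $\mathbb E\operatorname{trace}(K\Delta\Delta^\top)\le4\sqrt\tau\operatorname{trace}R$, as the same argument applies to $\Delta'$.

Let $G_i$ and $\Delta_i$ denote rows, and put $\Xi=\Delta\Delta^\top-\mathbb E\Delta\Delta^\top$. For $i\le j$ we have $\langle\Delta_i,\Delta_j\rangle=\langle G_i,\Delta_j\rangle$. By Wick's formula, centered jointly Gaussian vectors satisfy $\operatorname{Var}\langle u,v\rangle\le2\operatorname{trace}(\operatorname{Cov}u\operatorname{Cov}v)$. Since $\sum_i\operatorname{Cov}G_i=R$ and $\Delta_j$ is supported on indices at least $j$,
$$
\sum_{i\le j}\mathbb E\,\Xi_{ij}^2\le2\,\mathbb E\langle\Delta_j,R\Delta_j\rangle\le2r_j\,\mathbb E|\Delta_j|^2\le2r_j^2 .
$$
Also $\sum_i\mathbb EK_{ij}^2=\mathbb E(K^2)_{jj}\le\tau$. Symmetry and the Cauchy–Schwarz inequality now give
$$
\mathbb E\operatorname{trace}(K\Delta\Delta^\top)\le\tau\operatorname{trace}R+2\sum_j\sum_{i\le j}\mathbb E|K_{ij}\Xi_{ij}|\le(\tau+2\sqrt{2\tau})\operatorname{trace}R .
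$$
This is at most $4\sqrt\tau\operatorname{trace}R$. ∎

**Lemma 3.3.** Let $a$ be a standard Gaussian vector and let $j>k\ge1$. Let $G(a)$ be a symmetric tensor of order $j$ whose entries lie in the $k$-th Wiener chaos of $a$. If $0\preceq K(a)\preceq I$ and $\mathbb EK\preceq\tau I$ with $0<\tau\le1$, then
$$
\mathbb E\langle G,K^{\otimes j}G\rangle\le C_k\,\tau^{1/(2k)}\,\mathbb E\|G\|^2,
$$
where $C_k$ depends only on $k$.

*Proof.* We first decouple. Write $a=k^{-1/2}(a^1+\dots+a^k)$ with independent standard Gaussian vectors $a^i$. Write $G=c({:}a^{\otimes k}{:})$, where $c$ is a symmetric $k$-linear map and the colons denote the Wick product. Then $\widetilde G=k^{k/2}c(a^1,\dots,a^k)$ satisfies
$$
\mathbb E[\widetilde G\mid a]=G,\qquad\mathbb E\|\widetilde G\|^2=\frac{k^k}{k!}\,\mathbb E\|G\|^2 .
$$
By Jensen's inequality, it suffices to prove the bound for $\widetilde G$.

Next we decompose $K$. Let $\eta=\tau^{1/k}$ and $\mathcal F_i=\sigma(a^1,\dots,a^i)$. Set $P_k=K$. For $i=k,\dots,2$, let $P_{i-1}$ be the spectral projection of $\mathbb E[P_i\mid\mathcal F_{i-1}]$ onto the eigenvalues larger than $\eta$. Then $\mathbb EP_{i-1}\preceq\eta^{-1}\mathbb EP_i$, so $\mathbb EP_1\preceq\eta I$. Define
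$$
K_1=P_1,\qquad K_i=(I-P_{i-1})P_i(I-P_{i-1})\quad(i\ge2).
$$
Each $K_i$ is $\mathcal F_i$-measurable, with $0\preceq K_i\preceq I$ and $\mathbb E[K_i\mid\mathcal F_{i-1}]\preceq\eta I$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal part, so $P_i\preceq2(K_i+P_{i-1})$. Hence $K\preceq2^k\sum_iK_i$, and
$$
K^{\otimes j}\preceq2^{k(k+1)}\sum_{i_0,\dots,i_k=1}^kK_{i_0}\otimes\dots\otimes K_{i_k}\otimes I^{\otimes(j-k-1)} .
$$

In each term, two of the $k+1$ indices have a common value $i$. Bound all other factors by $I$, and condition on $(a^l)_{l\ne i}$. The conditional mean of $K_i$ is at most $\eta I$. Each slice of $\widetilde G$ along the two selected factors is a centered symmetric Gaussian matrix. Lemma 3.2, summed over the slices, bounds the contribution of the term by $16\sqrt\eta\,\mathbb E\|\widetilde G\|^2$. ∎

### 3.3. Observations carrying little information

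The prior enters through the following estimate, which is proved in Appendix A.

**Lemma 3.4.** For each $d$, let $X=\mathcal T(\xi,\widehat Z)\sim\mu^{\otimes d}$, where $\mathcal T$ is measurable and $\widehat Z$ is a standard Gaussian vector independent of $\xi$. Suppose $I(X;\xi)=o(d)$. Fix $0<t\le1/2$, and let
$$
X'=\mathcal T\big(\xi,\ t\widehat Z+\sqrt{1-t^2}\,W\big)
$$
with $W$ an independent standard Gaussian vector. There is a constant $b$, depending only on $\mu$, such that
$$
\frac{|\langle X,X'\rangle|}{d}\le\beta(t)+o_P(1),\qquad\beta(t)=\frac t{1-t}\big(\rho+b\sqrt{2t}\big)^2 .
$$

The overlap $\langle X,X'\rangle/d$ need not concentrate. The lemma nevertheless bounds it with high probability, which allows us to treat every Hermite degree.

For fixed $A$, define
$$
V_T(A,\ell)=\max\Big\{\big\|\mathbb E[\psi(AT(Z))\mid\xi_S]\big\|_2:\ S\succeq0,\ \log\det(I+S)\le\ell\Big\}.
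$$

**Proposition 3.5.** For any sequence of normalizations with $d\to\infty$, and any $\ell=o(d)$,
$$
\limsup\ \mathbb E\,V_T(A,\ell)^2\le\Lambda^2 .
$$

*Proof.* The feasible set is compact, and the objective is continuous in $(A,S)$ by (4). We can thus choose a measurable maximizer $S_A$. Choose $\tau\to0$ with $\ell/\tau=o(d)$, take $S_0$ and $\Sigma$ from Lemma 3.1, and let $\xi=\xi_{S_0}$. Then $I(X;\xi)=o(d)$, and
$$
Z=\Sigma\xi+\Sigma^{1/2}\widehat Z,
$$
where $\widehat Z\sim\gamma_n$ is independent of $(\xi,A)$. Given $(\xi,A)$, the variable $\xi_{S_A}$ is equivalent to an observation of $\widehat Z$ with precision $\Sigma^{1/2}S_A\Sigma^{1/2}$. Formula (4) therefore applies to functions of $\widehat Z$, with $K=K_A$.

For the rest of the proof, $L^2$ norms also average over $A$. Let $\mathsf P$ denote conditional expectation given $(A,\xi,\xi_{S_A})$. Then $\mathbb EV_T^2\le\|\mathsf P\psi(AX)\|_2^2$.

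Put $\Theta=X/|X|$ and $\Psi_k=\psi_k(\sqrt dA\Theta)$. The law of large numbers gives
$$
\|\psi(AX)-\psi(\sqrt dA\Theta)\|_2^2\le L^2m\,\mathbb E\big(|X|/\sqrt d-1\big)^2\to0 .
$$
For a unit vector $\theta$, the variable $\psi_k(\sqrt dA\theta)$ lies in the $k$-th chaos of $A$. For two unit vectors,
$$
\mathbb E\big[\psi_k(\sqrt dA\theta)\,\psi_k(\sqrt dA\theta')\big]=\|\psi_k\|_2^2\,\langle\theta,\theta'\rangle^k . \tag{5}
$$
Split $\Psi_k=\Psi_k^{\le}+\Psi_k^{>}$ into its chaos components in $\widehat Z$ of degree at most $k$ and larger than $k$. Both parts remain in the $k$-th chaos of $A$.

For the high-degree part, $\Psi_0^>=0$. For $k\ge1$, apply Lemma 3.3 to each tensor in (4), conditionally on $\xi$. This gives
$$
\|\mathsf P\Psi_k^>\|_2^2\le C_k\tau^{1/(2k)}\|\psi_k\|_2^2\to0 .
$$

For the low-degree part, take $X'$ as in Lemma 3.4 and put $\Theta'=X'/|X'|$. Correlating two copies of $\widehat Z$ at level $t$ weights the squared norm of the $j$-th chaos component by $t^j$. Hence (5) gives
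$$
t^k\|\Psi_k^\le\|_2^2\le\|\psi_k\|_2^2\ \mathbb E\langle\Theta,\Theta'\rangle^k\le\|\psi_k\|_2^2\big(\beta(t)^k+o(1)\big).
$$
The last step uses Lemma 3.4, $|X|^2/d\to1$ and $|\langle\Theta,\Theta'\rangle|\le1$. Letting $d\to\infty$ and then $t\to0$, we obtain
$$
\limsup\|\Psi_k^\le\|_2^2\le\rho^{2k}\|\psi_k\|_2^2 .
$$

The variables $\Psi_k^\le$ are mutually orthogonal, since they lie in different chaoses of $A$. As $\mathsf P$ is a contraction, for every $k_0$ we have
$$
\limsup\|\mathsf P\psi(AX)\|_2\le\Big(\sum_{k\le k_0}\rho^{2k}\|\psi_k\|_2^2\Big)^{1/2}+\Big(\sum_{k>k_0}\|\psi_k\|_2^2\Big)^{1/2}.
$$
Letting $k_0\to\infty$ completes the proof. ∎

## 4. Approximation analysis with general transformations

### 4.1. Optimality of the diagonal transformation

**Theorem 4.1.** For every $\varepsilon>0$ there are $c>0$ and $d_0$, depending only on $\mu$, $\psi$ and $\varepsilon$, with the following property. Let $d\ge d_0$ and let $T$ be any normalization. With probability at least $1-e^{-cd}$ over $A$,
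$$
\mathcal E(T,U_r)\ge\mathcal E_*-\varepsilon
$$
holds simultaneously for all $r$ and $U_r$ such that
$$
r\log(2+\operatorname{trace}H)\le cd . \tag{6}
$$

Together with Proposition 2.2, this shows that the error of the diagonal map with $r=m$ converges to $\mathcal E_*$, and that no competitor satisfying (6) improves on it by more than $\varepsilon+o_P(1)$. If $\operatorname{trace}H$ stays bounded, an improvement requires a subspace of dimension proportional to $d$. If $r$ stays bounded, it requires exponentially large gradients. By a union bound, the conclusion also holds, with probability $1-e^{-cd/2}$, when $T$ is selected after seeing $A$ from a fixed library of $e^{cd/2}$ maps.

*Proof.* Fix $0<\eta<1/4$. There are $c_1>0$ and $d_0$ such that $\mathbb EV_T(A,c_1d)\le\Lambda+\eta$ for all $d\ge d_0$ and all $T$. Otherwise we could extract a sequence contradicting Proposition 3.5. The constant $\mathcal Z$ does not depend on $T$, and $\mathbb E\sqrt{\mathcal Z}\to1$ by Proposition 2.2 and bounded convergence.

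Since $\mathbb EXX^\top=I$, we have $\|\psi(AX)-\psi(A'X)\|_2\le L\|A-A'\|_F$ for fixed $A,A'$. Both $V_T(A,c_1d)$ and $\sqrt{\mathcal Z}$ are therefore $L$-Lipschitz in $A$. By Gaussian concentration [11], for large $d$ the inequalities
$$
V_T(A,c_1d)\le\Lambda+2\eta,\qquad\sqrt{\mathcal Z}\ge1-2\eta \tag{7}
$$
hold with probability at least $1-2e^{-d\eta^2/(2L^2)}$.

Fix $A$ satisfying (7) and $U_r$ satisfying (6). Let $S=sU_rU_r^\top$ with $1+s=(2+\operatorname{trace}H)/\eta^2$. If $c$ is small enough in terms of $c_1$ and $\eta$, then
$$
\log\det(I+S)=r\log(1+s)\le c_1d .
$$
Let $\bar F=\mathbb E[F\mid Z_r]$. Then $\mathbb E[\bar F\mid\xi_S]=\mathbb E[F\mid\xi_S]$, and $Z_r$ has conditional covariance $(1+s)^{-1}I$ given $\xi_S$. The Gaussian Poincaré inequality gives
$$
\big\|\bar F-\mathbb E[F\mid\xi_S]\big\|_2^2\le\frac{\mathbb E|\nabla\bar F|^2}{1+s}\le\frac{\operatorname{trace}H}{4(1+s)}\le\eta^2 .
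$$
By (2) and (7),
$$
1-\mathcal E(T,U_r)=\|\bar F\|_2\le\frac{\Lambda+2\eta}{1-2\eta}+\eta .
$$
It remains to choose $\eta$ small in terms of $\varepsilon$, and then to decrease $c$ and increase $d_0$ if necessary. ∎

### 4.2. Sharpness of the threshold

The theorem fails if $T$ may depend freely on $A$. A Rosenblatt map that generates $AX$ from the first $m$ reference coordinates has error zero. The next result shows that condition (6) is also necessary, up to the constant, for every $r$.

**Proposition 4.2.** For every $\varepsilon>0$ there is $C$ such that the following holds for all large $d$ and all $1\le r\le d$. There are a $C^1$ normalization $T:\mathbb R^{2d+r}\to\mathbb R^d$ and a matrix $U_r$, both independent of $A$, such that with probability at least $1-\varepsilon$,
$$
\mathcal E(T,U_r)\le\varepsilon\qquad\text{and}\qquad r\log(2+\operatorname{trace}H)\le Cd .
$$

The construction stores a coarse copy of $X$ in the digits of $r$ reference coordinates.

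*Proof.* Fix $\eta>0$. Choose a smooth $1$-periodic function $h$ with $\|h-(\Phi^0)^{-1}\|_{L^2(0,1)}\le\eta$, and an integer $q\ge\max(2,\|h'\|_\infty/\eta)$. Divide the coordinates of $X$ into $r$ groups of size at most $k=\lceil d/r\rceil$. In each group, take independent standard Gaussians $z_0$ and $z_j,z_j'$, where $j=1,2,\dots$ indexes the group, and set
$$
\theta_j=q^{j-1}\Phi^0(z_0)+q^{-1}\Phi^0(z_j),\qquad w_j=h(\theta_j)+\eta z_j' .
$$

The $\theta_j$ are independent and uniform modulo one. To see this, consider $\mathbb E\exp(2\pi\mathrm i\sum_jp_j\theta_j)$ for a nonzero integer vector $p$. The factor due to $z_0$ vanishes unless $\sum_jp_jq^{j-1}=0$. In that case the first nonzero $p_j$ is a multiple of $q$, and the factor due to $z_j$ vanishes.

The increasing map that pushes the law of $w_j$ to $\gamma_1$ is
$$
Q(w)=(\Phi^0)^{-1}\Big(\int_0^1\Phi^0\big((w-h(\theta))/\eta\big)\,d\theta\Big).
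$$
Concavity of $\phi^0\circ(\Phi^0)^{-1}$ gives $0<Q'\le1/\eta$. Thus $X_j=T_1(Q(w_j))$ defines a normalization with $\mathbb E\|\nabla T\|_F^2\le C_\eta\,d\,q^{2k}$. Since $rk\le2d$, the second assertion follows from (3) and Markov's inequality.

We have $\|Q(w_j)-w_j\|_2=W_2(\operatorname{law}(w_j),\gamma_1)\le2\eta$, and hence
$$
\big\|Q(w_j)-h(q^{j-1}\Phi^0(z_0))\big\|_2\le4\eta .
$$
Approximating $T_1$ in $L^2(\gamma_1)$ by Lipschitz functions gives $\mathbb E\operatorname{Var}(X_j\mid z_0)\le\omega(\eta)$, where $\omega$ depends only on $\mu$ and $\omega(\eta)\to0$ as $\eta\to0$. Let $U_r$ select the variable $z_0$ of each group. Since $\mathcal E(T,U_r)\le\mathbb E\operatorname{Var}(F\mid Z_r)$, averaging over $A$ gives
$$
\mathbb E[\mathcal Z\,\mathcal E(T,U_r)]\le L^2\,\mathbb E\big|A(X-\mathbb E[X\mid Z_r])\big|^2\le L^2m\,\omega(\eta).
$$
For small $\eta$, the first assertion follows from Markov's inequality and $\mathcal Z=1+o_P(1)$. ∎

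### 4.3. Consequences for certificates and MCMC efficiency

Algorithm 1 of [4] proposes $z_r$ from a density $p(\cdot\mid\cdot)$. It accepts or rejects using the average likelihood of $J$ independent prior samples of the complementary variable $z_\perp$.

**Corollary 4.3.** On the event in Theorem 4.1, every $U_r$ satisfying (6) has the following properties.

1. The trace residual satisfies $\mathcal R(U_r,H)\ge4\big(1-(\Lambda+\varepsilon)^2\big)$.
2. Every approximation $\widetilde\phi^y=h(U_r^\top\cdot)\phi^0$ satisfies $\mathrm D_{\rm KL}(\phi^y\|\widetilde\phi^y)\ge-2\log(\Lambda+\varepsilon)$.
3. For every proposal density, the stationary acceptance rate of the pseudo-marginal algorithm is at most $J(\Lambda+\varepsilon)^2$.

In Example 2.3 with a non-Gaussian prior, $\Lambda^2=O(\sigma^m)$ as $\sigma\to0$. In the limit of large $d$, maintaining a fixed acceptance rate therefore requires at least of order $\sigma^{-m}$ likelihood evaluations per step.

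*Proof.* We have $\|\bar F\|_2\le\Lambda+\varepsilon$. The Poincaré inequality in $z_\perp$ gives $1-\|\bar F\|_2^2\le\mathcal R(U_r,H)/4$, which proves the first claim. The second follows from Jensen's inequality in the form $\mathrm D_{\rm KL}\ge-2\log(1-\mathrm D_{\rm Hell}^2)$.

For the third, let $w=J^{-1}\sum_{i=1}^JF(z_r,z_\perp^i)^2$ with independent standard Gaussian $z_\perp^i$, and define $w'$ independently at $z_r'$. Put $\nu(z_r,z_r')=\phi^0(z_r)p(z_r'\mid z_r)$. The stationary acceptance rate is
$$
\iint\mathbb E\min\big\{\nu(z_r,z_r')\,w,\ \nu(z_r',z_r)\,w'\big\}\,dz_r\,dz_r' .
$$
Bound the minimum by the geometric mean, and use $\mathbb E\sqrt w\le\sqrt J\,\bar F(z_r)$. The Cauchy–Schwarz inequality then bounds the integral by $J\|\bar F\|_2^2$. ∎

## 5. Conclusion

For product priors and random linear measurements, the loss of low-dimensional structure caused by prior normalization has the exact value (1). The diagonal map of [4] attains it. A normalization built without knowledge of the measurement matrix can do better only when $r\log(2+\operatorname{trace}H)$ is at least proportional to $d$.

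The analysis keeps $m$ fixed and does not give an explicit value of $c$. It does not cover infinite-variance priors or smoothing forward operators, whose informed directions are not isotropic. The map in Proposition 4.2 is not injective, and we have not established the same sharpness within the class of diffeomorphisms.

## Appendix A. Proof of the overlap estimate

We reveal $\widehat Z$ along a Brownian path and follow the conditional mean of $X$. To make this mean control the overlap, we also reveal a weak noisy observation of $X$. This is the pinning device of [5, 6]. The drift that it induces on the path is Föllmer's drift; see [12].

We use three standard facts.

* **Filtering [13, Theorem 8.1].** Let $\Xi$ and $h$ be square integrable. Suppose we observe $d\zeta_u=(a_u\Xi+c_u\zeta_u)\,du+dw_u$, with $\zeta_0=0$ and bounded deterministic scalars $a_u,c_u$. Suppose the Brownian motion $w$ is independent of $(\Xi,h)$ together with the initial information. Then, in the observation filtration,
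$$
d\,\mathbb E_uh=a_u\operatorname{Cov}_u(h,\Xi)\,d\widetilde w_u, \tag{A.1}
$$
where $d\widetilde w_u=d\zeta_u-(a_u\mathbb E_u\Xi+c_u\zeta_u)\,du$ defines a Brownian motion.
* **Talagrand's inequality [16].** Every probability measure $\nu$ on $\mathbb R^n$ satisfies $W_2(\nu,\gamma_n)^2\le2\mathrm D_{\rm KL}(\nu\|\gamma_n)$.
* **Gaussian channel bound [15].** If $W$ is a Brownian motion independent of $Y$, then $I(Y;\kappa Y+W_\kappa)\le\frac\kappa2\mathbb E|Y|^2$.

Throughout, $C$ depends only on $\mu$.

**Step 1: a transport potential.** Let $\varphi(x)=\int_0^xT_1^{-1}$ and $\chi=\varphi-\int\varphi\,d\mu$. Since $|\varphi(T_1(z))|\le|T_1(z)|(|z|+C)$, the moment assumption and Hölder's inequality give $b^2:=\int\chi^2d\mu<\infty$.

Young's inequality $xz\le\varphi(x)+\varphi^*(z)$ is an equality when $x=T_1(z)$. Therefore, for every square-integrable random variable $\Xi$ and every standard Gaussian $N$, however coupled,
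$$
\mathbb E[\Xi N]\le\rho+\mathbb E\chi(\Xi). \tag{A.2}
$$
Set $Y=d^{-1/2}(X,\chi(X))\in\mathbb R^{2d}$, with $\chi$ applied coordinatewise. Then $\mathbb E|Y|^2=1+b^2$.

**Step 2: pinning.** Write $\widehat Z=B_1$ for a Brownian motion $B$ independent of $\xi$. Let $\alpha=\kappa Y+W_\kappa$ with an independent Brownian motion $W$. Subscripts $u\in[0,t]$ denote conditioning on
$$
\mathcal G_u=\sigma(\xi,\alpha,B_s:s\le u).
$$
Put $\Gamma_u=\operatorname{Cov}_uY$. For fixed $u$, apply (A.1) with $\kappa$ as the time variable, noting that $\alpha$ is a sufficient statistic for the observed path. The Itô isometry gives $\int_0^\infty\mathbb E\|\Gamma_u\|_F^2\,d\kappa\le1+b^2$. Since $\int_1^{\sqrt d}d\kappa/\kappa=\frac12\log d$, we can fix $\kappa\in[1,\sqrt d]$ such that
$$
\kappa\Big(\mathbb E\|\Gamma_t\|_F^2+\int_0^t\mathbb E\|\Gamma_u\|_F^2\,du\Big)\le\frac C{\log d}. \tag{A.3}
$$

Independence of the coordinates of $X$ gives
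$$
\sum_iI(X_i;\xi,\alpha)\le I(X;\xi,\alpha)\le I(X;\xi)+C\kappa=o(d).
$$
By Pinsker's inequality, $d^{-1}\sum_i\mathbb E(\mathbb E_0h(X_i))^2\to0$ for every bounded $h$ with $\int h\,d\mu=0$. Truncation and Jensen's inequality extend this to centered $h\in L^2(\mu)$. Consequently
$$
\mathbb E|\mathbb E_0Y|^2\to0 . \tag{A.4}
$$

**Step 3: the unrevealed noise.** Define
$$
N_u=\frac{B_1-B_u}{\sqrt{1-u}},\qquad\Sigma_u=\operatorname{Cov}_uN_u,\qquad D_u=\mathrm D_{\rm KL}\big(\operatorname{law}(N_u\mid\mathcal G_u)\,\|\,\gamma_n\big).
$$
Since $N_u$ is independent of $(\xi,B_{[0,u]})$, we have $\mathbb ED_u\le I(Y;\alpha)\le C\kappa$.

Apply (A.1) to the Brownian bridge equation $dB_u=(1-u)^{-1}(B_1-B_u)\,du+dw_u$. With $\mathsf C_u=\operatorname{Cov}_u(Y,N_u)$ and $v_u=\mathbb E_uN_u/\sqrt{1-u}$, we obtain
$$
d\,\mathbb E_uY=\frac{\mathsf C_u}{\sqrt{1-u}}\,d\widetilde w_u,\qquad dv_u=\frac{\Sigma_u-I}{1-u}\,d\widetilde w_u . \tag{A.5}
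$$
Talagrand's inequality gives $|\mathbb E_tN_t|^2\le2D_t$. Hence
$$
\int_0^t\mathbb E\|\Sigma_u-I\|_F^2\,du\le\mathbb E|v_t|^2\le C\kappa .
$$
Define $e_u\ge0$ by
$$
e_u^2=\|\Gamma_u\|_F\big(1+\sqrt{D_u}+\|\Sigma_u-I\|_F\big).
$$
The Cauchy–Schwarz inequality and (A.3) give
$$
\mathbb E\int_0^te_u^2\,du\le\frac C{\sqrt{\log d}}. \tag{A.6}
$$

**Step 4: bounds on the cross-covariance.** First,
$$
\|\mathsf C_u\|_{\rm op}^2\le\|\Gamma_u\|_{\rm op}\|\Sigma_u\|_{\rm op}\le e_u^2 . \tag{A.7}
$$
To bound the Frobenius norm, work conditionally on $\mathcal G_u$. Couple $(Y,N_u)$ with a standard Gaussian vector $\widetilde N$ so that $\mathbb E_u|N_u-\widetilde N|^2\le2D_u$. Let $Q$ be the spectral projection of $\Sigma_u$ onto the eigenvalues at most two. Then
$$
\mathsf C_u=\operatorname{Cov}_u(Y,\widetilde N)\,Q+\operatorname{Cov}_u\big(Y,Q(N_u-\widetilde N)\big)+\operatorname{Cov}_u\big(Y,(I-Q)N_u\big).
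$$

For any square-integrable vectors,
$$
\|\operatorname{Cov}(Y,\Xi)\|_F^2\le\|\operatorname{Cov}Y\|_F\|\operatorname{Cov}\Xi\|_F .
$$
Indeed, after centering, the left-hand side is $\mathbb E[\langle Y,Y'\rangle\langle\Xi,\Xi'\rangle]$ for an independent copy $(Y',\Xi')$, and Cauchy–Schwarz applies.

The covariance of $Q(N_u-\widetilde N)$ has operator norm at most $6$ and trace at most $2D_u$, so its Frobenius norm is at most $\sqrt{12D_u}$. The covariance of $(I-Q)N_u$ has Frobenius norm at most $2\|\Sigma_u-I\|_F$. The last two terms in the decomposition of $\mathsf C_u$ therefore have Frobenius norm at most $Ce_u$.

For the first term, every unit linear functional of $\widetilde N$ is standard Gaussian. By (A.2) and Cauchy–Schwarz,
$$
|\operatorname{Cov}_u(X_i,\widetilde N)|\le\rho+\mathbb E_u\chi(X_i),\qquad|\operatorname{Cov}_u(\chi(X_i),\widetilde N)|^2\le\mathbb E_u\chi(X_i)^2 .
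$$
Write $\mathbb E_uY=(M_u,M_u^\chi)$, and split the rows of $\mathsf C_u$ accordingly into $\mathsf C_u^X$ and $\mathsf C_u^\chi$. With $b_u^2=\mathbb E_u|\chi(X)|^2/d$, we conclude that
$$
\|\mathsf C_u^X\|_F\le\rho+|M_u^\chi|+Ce_u,\qquad\|\mathsf C_u^\chi\|_F\le b_u+Ce_u . \tag{A.8}
$$
The law of large numbers in $L^1$ gives $\sup_u\mathbb E|b_u^2-b^2|\to0$.

**Step 5: integration.** Apply Itô's formula to $|M_u|^2$ and $|M_u^\chi|^2$, using (A.5). By (A.7), their local martingale parts have quadratic variation at most
$$
C\sup_{u\le t}|\mathbb E_uY|^2\int_0^te_u^2\,du .
$$
This is $o_P(1)$ by Doob's inequality and (A.6). The local martingale parts are thus $o_P(1)$, uniformly on $[0,t]$.

Using (A.4), (A.6) and the second bound in (A.8), we get
$$
\sup_{u\le t}|M_u^\chi|^2\le\int_0^t\frac{\|\mathsf C_u^\chi\|_F^2}{1-u}\,du+o_P(1)\le2tb^2+o_P(1).
$$
Substituting this into the first bound in (A.8) gives
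$$
|M_t|^2\le\int_0^t\frac{\|\mathsf C_u^X\|_F^2}{1-u}\,du+o_P(1)\le\beta(t)+o_P(1). \tag{A.9}
$$

Finally, let $(X',\alpha')$ be a conditionally independent copy of $(X,\alpha)$ given $(\xi,B_{[0,t]})$. The two Brownian endpoints have cross-covariance $tI$, so $(X,X')$ has the law specified in Lemma 3.4. Let $M_t'$ and $\Gamma_t'$ be the corresponding quantities for the copy.

Given $(\xi,B_{[0,t]},\alpha,\alpha')$, the vectors $X$ and $X'$ are independent. The conditional mean of $\langle X,X'\rangle/d$ is $\langle M_t,M_t'\rangle$, and its conditional variance is at most
$$
\|\Gamma_t'\|_F|M_t|^2+\|\Gamma_t\|_F|M_t'|^2+\|\Gamma_t\|_F\|\Gamma_t'\|_F .
$$
This is $o_P(1)$ by (A.3) and (A.9). Therefore
$$
\frac{|\langle X,X'\rangle|}d\le|M_t||M_t'|+o_P(1)\le\beta(t)+o_P(1).\qquad∎
$$
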